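# A Short Proof of the Second-Order Achievability Bound for Variable-Length Feedback Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variable-length feedback (VLF) codes over a known discrete memoryless channel with noiseless feedback. The capacity $C$ is positive, and the largest divergence $C_1$ between two conditional output distributions is finite. For a fixed error probability $\epsilon\in(0,1)$ and average decoding time $N\to\infty$, Yavas and Tan proved that the largest codebook size satisfies $\log M^*(N,\epsilon)\ge \frac{NC}{1-\epsilon}-\frac{C}{C_1}\log N-\log\log N+O(1)$. We give a shorter, self-contained proof, which also removes the $\log\log N$ term. Our code repeats one rule and has no thresholds to optimize. Its decoding time is at most a sum of first-passage times of random walks, each over a level that is independent of the walk.

## I. Introduction

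Noiseless feedback leaves the capacity of a discrete memoryless channel (DMC) unchanged [1], but it improves reliability when the decoder chooses when to stop. Burnashev [2] shows that the optimal error exponent of VLF codes at a rate $R\in(0,C)$ is $C_1(1-R/C)$. His scheme moves between communication and confirmation according to the posterior of the message. Yamamoto and Itoh [3] reach the same exponent with fixed-length phases, confirming a tentative decision by repeating an "accept" or a "reject" symbol.

For a fixed error probability $\epsilon$, Polyanskiy *et al.* [4] combine an information-density threshold with a random stop at time zero, and achieve $\frac{NC}{1-\epsilon}-\log N+O(1)$. Yavas and Tan [5, Th. 2] improve the logarithmic term. For every DMC with $C>0$ and $C_1<\infty$, they prove

$$\log M^*(N,\epsilon)\ge \frac{NC}{1-\epsilon}-\frac{C}{C_1}\log N-\log\log N+O(1). \tag{1}$$

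Their code places a sequential probability ratio test between two communication phases. Yavas [6, Th. 1] shows that the coefficient $C/C_1$ is optimal. He also retunes the code of [5] to reduce the third term to $-(1-C/C_1)\log\log N$.

A second line of work studies the drift of the posterior. For general DMCs, the bound of Naghshvar *et al.* [7] leads to the weaker term $-(1+C/C_1)\log N$. Finer analyses replace the last two terms of (1) by $O(1)$ for binary-input binary-output channels [8] and for binary-input symmetric channels [9].

### A. Main Contributions

We prove (1), without the $\log\log N$ term, for every DMC with $C>0$ and $C_1<\infty$. Each message carries a communication score and a confirmation score, and it is tested whenever their sum exceeds $\log M$. The two scores come from different channel uses, so they are read off independent random walks. We may therefore freeze one walk and treat it as a level for the other to cross. This bounds each of the three kinds of channel use in one step.

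The same count also recovers the non-asymptotic bound [5, Th. 1]. We do not treat the universal or Gaussian results of [5].

Several ingredients are borrowed:

- The random codebook, the information density, and the stop at time zero come from [4].
- The accept and reject symbols, and the return to communication after a failed test, come from [2], [3]. The codes in [5], [10] also keep their earlier outputs after a rejection.
- Probing a currently plausible hypothesis while accumulating its log-likelihood ratio is standard in active testing [11], [12].
- Drawing all outputs in advance is the "stack of rewards" device from bandit theory [13, Sec. 4.6].

### B. Paper Organization

Sections II and III give the notation and the model, and Section IV states the results. Section V contains the whole proof of (1). Section VI treats [5, Th. 1], and Section VII concludes.

## II. Notation and Definitions

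Logarithms are natural, $[M]=\{1,\dots,M\}$, and $x^+=\max\{x,0\}$. The DMC $P_{Y|X}$ has finite alphabets. Fix a capacity-achieving input distribution $P_X$, let $P_Y$ be the induced output distribution, and let

$$\imath(x;y)=\log\frac{P_{Y|X}(y|x)}{P_Y(y)},\qquad C_1=\max_{x,x'}D(P_{Y|X=x}\,\|\,P_{Y|X=x'}).$$

Let $(x_{\rm A},x_{\rm R})$ attain this maximum, and let $P_{\rm A},P_{\rm R}$ be the corresponding output distributions. Put

$$\ell(y)=\log\frac{P_{\rm A}(y)}{P_{\rm R}(y)},\qquad C_{\rm R}=D(P_{\rm R}\|P_{\rm A}),\qquad b=\max_{x,x',y}\log\frac{P_{Y|X}(y|x)}{P_{Y|X}(y|x')}.$$

We assume throughout that $C>0$ and $C_1<\infty$. Once unreachable outputs are deleted, all transition probabilities are positive. Hence $b$, $C_1$, and $C_{\rm R}$ are positive and finite. We have $|\ell|\le b$, and also $|\imath|\le b$ because $P_Y$ is a mixture of the conditional output distributions.

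## III. Problem Formulation

**Definition 1** ([4], [5])**.** Let the message $W$ be uniform on $[M]$. An $(N,M,\epsilon)$-VLF code consists of

1. common randomness $U$ on a finite alphabet, independent of $W$;
2. encoders $X_t=\mathsf f_t(U,W,Y^{t-1})$;
3. a stopping time $\tau\ge0$ of the filtration $\sigma(U,Y^t)$ with $\mathbb E[\tau]\le N$;
4. an estimate $\hat W=\mathsf g_\tau(U,Y^\tau)$ with $\mathbb P[\hat W\ne W]\le\epsilon$.

The largest $M$ for which such a code exists is denoted by $M^*(N,\epsilon)$.

## IV. Main Result

We begin with a non-asymptotic bound. It involves the channel constant

$$K=\frac{1+b}{C}+\frac{b}{C_1}+\frac{1+b}{C_{\rm R}}.$$

**Theorem 1.** Let $C>0$ and $C_1<\infty$. For every integer $M\ge1$ and every $\delta\in(0,1)$, there is an $(N',M,\delta)$-VLF code with

$$N'=\frac{\log M}{C}+\frac{\log(1/\delta)}{C_1}+K. \tag{2}$$

*Proof:* See Section V-B.

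Bounds of this shape go back to Burnashev's submartingale analysis of the posterior [2]. We have not re-examined the remainder term in [2], and we claim no priority for the form of (2). Our contribution is the code and its analysis.

One substitution in Theorem 1 gives the main theorem.

**Theorem 2.** Let $C>0$ and $C_1<\infty$. For all $N>0$ and $\epsilon\in(0,1)$,

$$M^*(N,\epsilon)\ge\left\lfloor\exp\left\{\frac{(N-1)C}{1-\epsilon}-\frac{C}{C_1}\log\max\Big\{N,\frac1\epsilon\Big\}-CK\right\}\right\rfloor. \tag{3}$$

In particular, for fixed $\epsilon\in(0,1)$ and $N\to\infty$,

$$\log M^*(N,\epsilon)\ge\frac{NC}{1-\epsilon}-\frac{C}{C_1}\log N+O(1), \tag{4}$$

which implies (1).

*Proof:* See Section V-C.

Our proof and that of [5] rest on the same two classical facts about random walks. The saving lies in what is built on them.

| | Proof in [5], [6] | Present proof |
|---|---|---|
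| Code | three phases, two decoding rules | one repeated rule, one decoding rule |
| Test | two-sided | one stopping boundary |
| Recovery from a bad candidate | separate phase, whose probability and length are both estimated | no separate phase |
| Thresholds | four, balanced asymptotically | $\log M$ and $\log(1/\delta)$ |
| Last step | asymptotic expansion and inversion | exact substitution |

The recovery phase is also the source of the $\log\log N$ term. In [5], a rejection starts a phase whose length is of order $\log N$. Rejections are therefore given probability $O(1/\log N)$, which raises the first threshold by $\log\log N$. In our code, a dip of depth $\Delta$ in the true message's confirmation score costs only $\Delta$ further nats of communication, and $\mathbb E[\Delta]\le1$. In exchange, our code may switch modes arbitrarily often, whereas the code in [5] switches at most twice.

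Our last result is not needed for Theorem 2. For a random variable $Z$ with positive mean, let

$$\beta(Z)=\min\left\{\frac{\mathbb E[(Z^+)^2]}{\mathbb E[Z]},\ \operatorname{ess\,sup}Z\right\}.$$

Let $b_{\rm I}=\beta(\imath(X;Y))$ under $P_XP_{Y|X}$, let $b_{\rm A}=\beta(\ell(Y))$ under $P_{\rm A}$, and let $b_{\rm R}=\beta(-\ell(Y))$ under $P_{\rm R}$.

**Theorem 3.** Let $C>0$ and $C_1<\infty$. Fix $M\ge2$, $0<\gamma_1<\gamma_2$, and $a_{\rm A},a_{\rm R}>0$ such that $\epsilon'=(M-1)(e^{-\gamma_1-a_{\rm A}}+e^{-\gamma_2})<1$. There is an $(N',M,\epsilon')$-VLF code with

$$N'=\frac{\gamma_1+b_{\rm I}+e^{-a_{\rm R}}(\gamma_2-\gamma_1)}{C}+\frac{a_{\rm A}+b_{\rm A}}{C_1}+(M-1)e^{-\gamma_1}\frac{a_{\rm R}+b_{\rm R}}{C_{\rm R}}. \tag{5}$$

*Proof:* See Section VI.

The bound in [5, Th. 1] has the same $\epsilon'$ and a larger $N'$. It follows from Theorem 3 by stopping at time zero with the probability $\epsilon_0$ chosen there.

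## V. Proofs of Theorems 1 and 2

### A. Supporting Lemma

Let $S$ be a random walk with $S(0)=0$ and i.i.d. increments distributed as $Z$, where $|Z|\le b$. Write $T_S(t)=\inf\{n\ge0: S(n)>t\}$. The following facts are due to Ville [14] and Wald [15].

**Lemma 1.** Let $t\ge0$.

(a) If $\mathbb E[e^Z]=1$, then $\mathbb P[\sup_nS(n)>t]\le e^{-t}$.

(b) If $\mathbb E[Z]=\mu>0$, then $\mathbb E[T_S(t)]\le(t+b)/\mu$.

*Proof:* Let $\nu=\min\{T_S(t),n\}$. In case (a), stopping the martingale $e^{S(k)}$ at $\nu$ gives $1=\mathbb E[e^{S(\nu)}]\ge e^t\,\mathbb P[T_S(t)\le n]$. In case (b), stopping the martingale $S(k)-k\mu$ gives $\mu\,\mathbb E[\nu]=\mathbb E[S(\nu)]\le t+b$. Let $n\to\infty$. ∎

### B. Proof of Theorem 1

*1) Coding scheme:* Let $a=\log(1/\delta)$. The terminals share a codebook whose entries $c_j(m)$, for $j\ge1$ and $m\in[M]$, are i.i.d. with distribution $P_X$. Each message $m$ has two scores $I_m$ and $L_m$, both initially zero. Both terminals compute the scores from the channel outputs. At every channel use, with $Y$ denoting its output, they act as follows.

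- **Confirm** if some $m$ has $I_m+L_m>\log M$. Take the smallest such $m$. Send $x_{\rm A}$ if $W=m$ and $x_{\rm R}$ otherwise, and add $\ell(Y)$ to $L_m$. If now $L_m>a$, stop and output $m$.
- **Communicate** otherwise. If this is the $j$th communication step, send $c_j(W)$ and add $\imath(c_j(m);Y)$ to $I_m$ for every $m$.

*2) The underlying random walks:* Condition on $W=w$, and draw all channel outputs in advance. Let $Y_j$ be the channel's response to $c_j(w)$. Independently of the codebook and of $(Y_j)$, draw independent variables $Y_{m,k}$, with distribution $P_{\rm A}$ for $m=w$ and $P_{\rm R}$ for $m\neq w$.

Use $Y_j$ in the $j$th communication step and $Y_{m,k}$ in the $k$th confirmation of $m$. Each step consumes a fresh output with the correct conditional distribution, so the law of the scheme is unchanged. After $j$ communication steps and $k$ confirmations of $m$, the scores of $m$ are

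$$I_m(j)=\sum_{i=1}^j\imath(c_i(m);Y_i),\qquad L_m(k)=\sum_{i=1}^k\ell(Y_{m,i}).$$

For each $m$, these are *independent* random walks, defined for all $j$ and $k$.

From now on, $m$ denotes a message other than $w$. The walks $I_w$, $L_w$, and $-L_m$ have drifts $C$, $C_1$, and $C_{\rm R}$, so Lemma 1(b) applies to them. The walks $I_m$, $L_m$, and $-L_w$ satisfy the hypothesis of Lemma 1(a), because $c_i(m)$ is independent of $Y_i$ and

$$\sum_{x,y}P_X(x)P_Y(y)e^{\imath(x;y)}=\sum_yP_{\rm R}(y)e^{\ell(y)}=\sum_yP_{\rm A}(y)e^{-\ell(y)}=1.$$

Define

$$\Delta=\sup_{k\ge0}\big(-L_w(k)\big),\qquad G_m=\sup_{j\ge0}I_m(j)-\log M.$$

For $t\ge0$, Lemma 1(a) gives $\mathbb P[\Delta>t]\le e^{-t}$ and $\mathbb P[G_m>t]\le e^{-t}/M$. Hence

$$\mathbb E[\Delta]\le1,\qquad \mathbb P[G_m>0]\le\frac1M,\qquad \mathbb E[G_m^+]\le\frac1M. \tag{6}$$

Note that $\Delta$ is independent of $I_w$, and $G_m$ is independent of $L_m$.

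*3) Error probability analysis:* The first confirmation of $m$ starts from $L_m=0$, so it can occur only if $G_m>0$. The decoder therefore outputs $m$ only if $G_m>0$ and $\sup_kL_m(k)>a$. These two events are independent. By (6) and Lemma 1(a), the probability of outputting a wrong message is at most

$$(M-1)\cdot\frac1M\cdot e^{-a}=\delta-\frac{\delta}{M}. \tag{7}$$

*4) Average decoding time analysis:* We count the three kinds of step. Whenever a level is random, we condition on it and apply Lemma 1(b).

*Communication steps.* Such a step requires $I_w+L_w\le\log M$, and hence $I_w\le\log M+\Delta$. There are therefore at most $T_{I_w}(\log M+\Delta)$ of them, and

$$\mathbb E\big[T_{I_w}(\log M+\Delta)\big]\le\frac{\log M+1+b}{C}. \tag{8}$$

*Confirmations of $w$.* The decoder stops once $L_w>a$. There are at most $T_{L_w}(a)$ such steps, and

$$\mathbb E\big[T_{L_w}(a)\big]\le\frac{a+b}{C_1}. \tag{9}$$

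*Confirmations of $m\ne w$.* Such a step requires $I_m+L_m>\log M$, and hence $-L_m<G_m$. There are none if $G_m\le0$, and at most $T_{-L_m}(G_m)$ otherwise. Their expected number is at most

$$\frac{\mathbb E\big[(G_m+b)\,1\{G_m>0\}\big]}{C_{\rm R}}\le\frac{1+b}{MC_{\rm R}}. \tag{10}$$

Adding (8), (9), and $M-1$ copies of (10) gives $\mathbb E[\tau]\le N'$. In particular, the scheme stops almost surely. This bound and (7) hold for every $w$, so they also hold on average.

Finally, to make the common randomness finite, force a stop with an arbitrary guess at time $n=\lceil MN'/\delta\rceil$. The code now uses only $n$ symbols of each codeword, and its decoding time has not increased. By Markov's inequality, its error probability grows by at most $N'/n\le\delta/M$. By (7), the total is at most $\delta$. ∎

### C. Proof of Theorem 2

Let $\delta=\min\{\epsilon,1/N\}$, and let $M$ be the right-hand side of (3). We may assume $M\ge1$. Theorem 1 provides a code with error probability at most $\delta$ and with $N'\le\frac{N-1}{1-\epsilon}$.

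Using a shared coin, run this code with probability $q=\frac{1-\epsilon}{1-\delta}\le1$, and otherwise guess at time zero. The decision is correct with probability at least $q(1-\delta)=1-\epsilon$. Since $N\delta\le1$, the average decoding time is at most

$$qN'\le\frac{N-1}{1-\delta}\le N.$$

This proves (3). For fixed $\epsilon$ and large $N$, the maximum in (3) equals $N$, and rounding down loses at most $\log2$ in the logarithm. This gives (4). ∎

## VI. Proof of Theorem 3

Lorden [16, Th. 1] shows that a random walk with positive drift overshoots any level $t\ge0$ by at most $\mathbb E[(Z^+)^2]/\mathbb E[Z]$ on average. The overshoot is also at most $\operatorname{ess\,sup}Z$. By Wald's identity, Lemma 1(b) therefore holds with $\beta(Z)$ in place of $b$.

Keep the scores and walks of Section V-B, and change the schedule. Call a message *eligible* if its communication score has exceeded $\gamma_1$ at some time so far and its confirmation score is at least $-a_{\rm R}$. Confirm the smallest eligible message, and communicate if there is none. Stop as soon as some $m$ has $L_m>a_{\rm A}$ or $I_m>\gamma_2$, and output the smallest such $m$.

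A wrong message $m$ is output only on the event

$$\{\sup I_m>\gamma_1,\ \sup L_m>a_{\rm A}\}\cup\{\sup I_m>\gamma_2\}.$$

The two parts have probabilities at most $e^{-\gamma_1-a_{\rm A}}$ and $e^{-\gamma_2}$. They overlap with positive probability, since both walks can step upward. The error probability is thus strictly below $\epsilon'$, which leaves room to truncate as before.

The three counts become the following.

- There are at most $T_{I_w}(\gamma_2)$ communication steps. If $\Delta\le a_{\rm R}$, there are at most $T_{I_w}(\gamma_1)$, because $w$ then remains eligible once it crosses $\gamma_1$. Also, $\mathbb P[\Delta>a_{\rm R}]\le e^{-a_{\rm R}}$.
- There are at most $T_{L_w}(a_{\rm A})$ confirmations of $w$.
- There are at most $1\{\sup I_m>\gamma_1\}\,T_{-L_m}(a_{\rm R})$ confirmations of each $m\ne w$.

By independence of each message's two walks, the expectations are bounded by the three terms of (5), in order. ∎

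## VII. Conclusion

Over a known DMC with $C>0$ and $C_1<\infty$, a single scheduling rule achieves $\frac{NC}{1-\epsilon}-\frac{C}{C_1}\log N+O(1)$ for every fixed $\epsilon\in(0,1)$. The analysis needs one product of probabilities and three first-passage bounds. The converse in [6] matches this expression up to $o(\log N)$. Whether the remainder $O(1)$ is optimal is not decided here.
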